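# When Can Choices Reveal a Learning Bias? Identifying Asymmetric Q-Learning Under an Unknown Monotone Choice Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Positivity and confirmation biases are inferred by fitting asymmetric learning rates to choices in two-armed Bernoulli bandits. Godara (2025) found that such fits also report bias in Bayesian agents. We determine what an agent's exact choice probabilities reveal when its values follow noiseless Q-learning and its choice rule is strictly increasing but otherwise unknown.

For constant rates in $(0,1)$ there is a sharp threshold. Without counterfactual information, positivity bias can be distinguished from all unbiased temporal profiles of the learning rate if and only if $\alpha_++\alpha_-<1$. With counterfactual information, confirmation bias can be distinguished from all such profiles, and from Bayesian inference under any prior, if and only if this inequality holds for the chosen or the unchosen arm. For rates that tend to zero, are not summable and have bounded ratio, the trial-by-trial bias is determined up to a summable error. In contrast, without counterfactual information, greedy Q-learning with constant asymmetric rates is exactly Bayes-optimal at every horizon, for an explicit non-exchangeable prior whose updates are symmetric.

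## 1 Introduction

In the two-armed Bernoulli bandit (TABB) task, a subject repeatedly picks one of two arms and receives an outcome $r\in\{0,1\}$. In the version with counterfactual information, the other arm's outcome is shown too. Behavior is usually described by the Q-learning rule

$$
Q\;\leftarrow\;\begin{cases}Q+\alpha^v_+(1-Q),& r=1,\\ Q-\alpha^v_-Q,& r=0,\end{cases}\tag{1}
$$

where $v\in\{c,u\}$ indicates whether the arm was chosen or unchosen. Two asymmetries are widely reported (Lefebvre et al., 2017; Palminteri et al., 2017):

1. Positivity bias: $\alpha^c_+>\alpha^c_-$.
2. Confirmation bias: $\alpha^c_+>\alpha^c_-$ and $\alpha^u_->\alpha^u_+$.

Whether these findings describe the subjects or the fitted model is disputed. The estimates are distorted by perseveration (Katahira, 2018) and by initial expectations (Sun et al., 2022). Godara (2025) observed that Bayesian inference from a uniform prior is Eq. 1 with symmetric, decreasing rates, and that both biases appear when constant rates are fitted to it. That paper asks how bias can be separated from optimal inference or from a general temporal profile of learning rates. It also suggests that people may combine bias with decreasing rates.

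A model comparison rules out only the alternatives that were fitted. We ask instead when a biased learner differs from *every* unbiased or Bayesian agent, with an unknown monotone choice rule and arbitrary perseveration.

First, we map constant-rate biased Q-learning onto Bayes-optimal behavior in the task without counterfactual information (Theorem 1). Next, we find the exact threshold for detecting a constant bias, and show that below it the rates themselves are determined (Theorem 2). We then separate bias from temporal profile for decaying rates (Theorem 3). Finally, we turn the proofs into tests that require no model fitting.

## Unbiased and Bayesian models

### Agents with an unknown choice rule

A *schedule* consists of an initial value $Q_0\in(0,1)$ and rates $\alpha_{\pm,t}\in(0,1)$, where $t\ge1$ counts the outcomes observed on the arm. Write

$$
\lambda_{\pm,t}=1-\alpha_{\pm,t},\qquad f_{1,t}(q)=\alpha_{+,t}+\lambda_{+,t}\,q,\qquad f_{0,t}(q)=\lambda_{-,t}\,q .
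$$

A *word* $w$ is a string of consecutive outcomes, oldest first. Applying its updates in order gives an increasing affine map $f_w$, whose slope we call $\lambda_w$. For a word starting at $t=1$, put $Q(w)=f_w(Q_0)$.

We split a history into the word $w$ observed on arm 1 and the *context* $h$, which consists of all past choices and the outcomes observed on arm 2. An agent has a value $V(w,h)$ and chooses arm 1 with probability

$$
\pi(w\mid h)=F_h\big(V(w,h)\big),\tag{2}
$$

where each $F_h$ is nondecreasing. The dependence on $h$ is unrestricted. It covers any perseveration, temperature schedule, lapse rate or bonus based on pull counts.

A *Q-learner* has one schedule for each role $v$ in which outcomes are observed, with a common $Q_0$. Its value $V$ is the Q-value of arm 1, and each $F_h$ is strictly increasing with values in $(0,1)$. Softmax is an example. If both reward rates lie in $(0,1)$, every history has positive probability, so the law of the data determines $\pi$.

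We compare Q-learners with two classes.

- **Unbiased profiles, $\mathcal U$.** The value follows $V_t=V_{t-1}+\alpha_t(w_t-V_{t-1})$, where $V_0$ and the rates $\alpha_t$ are arbitrary functions of the context.
- **Bayesian agents, $\mathcal B$.** The agent has an arbitrary prior on the two arms' outcome sequences, and these sequences do not depend on its choices. The value is the posterior mean of arm 1's next outcome, or the difference between the two arms' posterior means.

The class $\mathcal U$ includes agents who use arm 1's posterior mean under independent priors on fixed reward rates in $(0,1)$. Such a mean is nondecreasing in the number of successes, hence in the value produced by $\alpha_t=1/(t+2)$.

A Q-learner is *distinguishable* from a class if, for some finite horizon, no member of the class has the same choice probabilities on all histories up to that horizon. Agents with the same $\pi$ generate the same data however the experimenter assigns the binary outcomes.

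### Mapping Q-learning to Bayesian inference

Call a prior on an arm *driftless* if, given any past, all its future outcomes have the same expectation. These are the conditionally identically distributed sequences of Berti et al. (2004). They include all exchangeable priors.

Any forecast $P_t\in(0,1)$ computed from past outcomes defines a prior, by setting $\Pr(r_{t+1}=1\mid r_1,\dots,r_t)=P_t$. This prior is driftless exactly when $P_t$ is a martingale under it. If the next update has effective rates $A_+$ and $A_-$, its expected increment is $P_t(1-P_t)(A_+-A_-)$. So the prior is driftless exactly when every update is symmetric.

A biased Q-value is therefore not a driftless forecast. It becomes one after a fixed change of scale. Write $o(x)=x/(1-x)$.

**Theorem 1.** *Consider Eq. 1 with constant rates $\alpha_\pm\in(0,1)$ and no counterfactual information. Define the increasing map $\varphi$ by*

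$$
o(\varphi(q))=\frac{o(\alpha_-)}{o(\alpha_+)}\,o(q),
$$

*and put $P=\varphi(Q)$ for each arm.*

*(a) The variable $P$ follows the symmetric rule*

$$
P\leftarrow P+A(P)(r-P),\qquad o(A(P))=P\,o(\alpha_+)+(1-P)\,o(\alpha_-).\tag{3}
$$

*It is therefore the posterior mean under a driftless prior with independent arms.*

*(b) Under that prior, at every finite horizon and after every history, the Bayes-optimal actions are exactly the arms with the largest Q-value.*

*Proof.* (a) Define pseudo-counts $n_1=Q/o(\alpha_+)$ and $n_0=(1-Q)/o(\alpha_-)$, so that $P=n_1/(n_1+n_0)$. Substitution in Eq. 1 gives

$$
(n_1,n_0)\leftarrow\begin{cases}\lambda_+\,(n_1+1,\;n_0),&r=1,\\ \lambda_-\,(n_1,\;n_0+1),&r=0.\end{cases}
$$

The prefactor cancels in $P$, which becomes $(n_1+r)/(n_1+n_0+1)$. This is a symmetric update with $o(A)=1/(n_1+n_0)$. Dividing the identity $n_1o(\alpha_+)+n_0o(\alpha_-)=1$ by $n_1+n_0$ gives Eq. 3.

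(b) We use an interchange argument in the style of Berry (1972). Put $G_r=\varphi\circ f_r\circ\varphi^{-1}$. Pulling an arm with forecast $x$ gives a new forecast $X'$, equal to $G_1(x)$ with probability $x$ and to $G_0(x)$ otherwise. Both maps are increasing and $G_0(x)<x<G_1(x)$, so $X'$ is stochastically increasing in $x$. Define $Y'$ independently from the other arm's forecast $y$.

With $n$ trials left, let $R_n(x,y)$ be the optimal expected total reward, with $R_0=0$. Let $D_n(x,y)$ be the advantage of pulling arm 1 first. Then $D_1=x-y$ and $D_n(x,y)=-D_n(y,x)$.

For $n\ge2$, pulling arm 1 first yields

$$
x+y+\mathbb E R_{n-2}(X',Y')+\mathbb E\,D_{n-1}(X',y)^+ .
$$

The first three terms are the value of pulling arm 1 and then arm 2. The last is the gain from choosing the second pull optimally. Subtracting the corresponding expression for arm 2 gives

$$
D_n(x,y)=\mathbb E\,D_{n-1}(X',y)^+-\mathbb E\,D_{n-1}(x,Y')^- .
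$$

Suppose $D_{n-1}$ is nondecreasing in its first argument and has the sign of $x-y$. Then $D_n$ is nondecreasing in $x$. Since $D_n(y,y)=0$, for $x>y$ we have

$$
D_n(x,y)\ge \mathbb E\,D_{n-1}(X',y)^+-\mathbb E\,D_{n-1}(Y',y)^+\ge (x-y)\,D_{n-1}(G_1(y),y)>0 .
$$

By induction, every $D_n$ has the sign of $x-y$, which is the sign of $Q_1-Q_2$. ∎

A greedy learner with positivity bias thus solves an explore–exploit problem exactly. A softmax learner is the same Bayesian agent applying softmax to $\varphi^{-1}(P)$. This shift in log-odds is a standard form of probability weighting (Gonzalez and Wu, 1999). The prior is not exchangeable: the agent expects no drift, but it does not assume a fixed reward rate.

There is also a general, though more artificial, construction. It shows why a test of bias must restrict what the learning rate can depend on.

**Proposition 1.** *On any finite horizon, every Q-learner has the same choice probabilities as an agent with symmetric updates, whose rate is fixed before each outcome but may depend on past outcomes and choices. Without counterfactual information, this agent is Bayesian with a driftless prior.*

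*Proof.* Let $Z_t=Q_t/\prod_{j\le t}\lambda_{-,j}$, using the rates in force at each observation. A failure leaves $Z$ unchanged. A success raises it by an amount $\zeta_t>0$ that is known beforehand.

Start from $P_0=\varepsilon Z_0$ and use the symmetric rate $\varepsilon\zeta_t$. Then $P_t=\varepsilon Z_t+O(\varepsilon^2)$ uniformly over the finitely many histories. For small $\varepsilon$, every strict inequality between Q-values in the same context therefore holds for $P$ too. Hence $\pi(\cdot\mid h)$ is a nondecreasing function of $P$. Without counterfactual information, $\zeta_t$ depends only on the arm's own outcomes, so $P$ is a driftless forecast. ∎

## 2 Identifying the bias

Since $F_h$ is unknown, the data reveal only how the agent ranks words within each context. Two patterns in these rankings are decisive.

**Lemma 1.**

*(a) No member of $\mathcal U$ shows a **prefix reversal**, that is, prefixes $\sigma,\sigma'$ of equal length and suffixes $w,w'$ of equal length with*

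$$
\pi(\sigma w\mid h)>\pi(\sigma w'\mid h),\qquad \pi(\sigma' w\mid h)<\pi(\sigma' w'\mid h).
$$

*(b) With counterfactual information, no member of $\mathcal B$ shows a **choice reversal**, that is, words $w,w'$ and contexts $h,h'$ differing only in past choices with*

$$
\pi(w\mid h)>\pi(w'\mid h),\qquad \pi(w\mid h')<\pi(w'\mid h').
$$

*Proof.* In (a), $V$ is affine in the outcomes for fixed $h$, so $V(\sigma w,h)-V(\sigma w',h)$ does not depend on $\sigma$. In (b), all outcomes are observed, so $V$ does not depend on past choices. In both cases, a strict inequality for $\pi$ forces the same inequality for $V$. ∎

Call two schedules *compatible* if there are no words $w,w'$ of equal length with $Q(w)<Q(w')$ and $\tilde Q(w)>\tilde Q(w')$. Tildes refer to the second schedule. By considering contexts in which arm 1 is always chosen or always unchosen, we obtain two facts:

- If two Q-learners have the same choice probabilities at all horizons, their schedules for each role are compatible.
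- If one Q-learner's chosen and unchosen schedules are incompatible, it shows a choice reversal.

### 2.1 Identification under constant learning rates

**Theorem 2.** *Consider a Q-learner with constant rates.*

*(a) Without counterfactual information, if $\alpha_+\ne\alpha_-$, it is distinguishable from $\mathcal U$ if and only if $\alpha_++\alpha_-<1$.*

*(b) With counterfactual information, if it has confirmation bias, the following are equivalent:*

- *it is distinguishable from $\mathcal U$;*
- *it is distinguishable from $\mathcal B$;*
- *$\alpha^v_++\alpha^v_-<1$ for at least one $v\in\{c,u\}$.*

*(c) In either task, if $\alpha^v_++\alpha^v_-<1$, every constant-rate Q-learner with the same choice probabilities at all horizons has the same rates $\alpha^v_\pm$.*

The threshold has a simple meaning. A success leaves the value in $(\alpha_+,1)$ and a failure leaves it in $(0,\lambda_-)$. These intervals overlap exactly when $\alpha_++\alpha_-<1$. Only then can earlier outcomes outweigh the latest one.

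We first use the overlap to reach a prescribed value. Assume $\alpha_++\alpha_-<1$ and fix

$$
0<\eta<\min\Big\{\alpha_+,\ \lambda_+,\ \frac{1-\alpha_+-\alpha_-}{\lambda_++\lambda_-}\Big\},\qquad J=[\eta,1-\eta].
$$

Then $\alpha_+$ is interior to $J$. Also $f_1(\eta)<f_0(1-\eta)$, so $J\subset f_0(J)\cup f_1(J)$.

Given $x\in J$, we can therefore take preimages in $J$ repeatedly. This gives *tracking words* $w^k(x)$ of every length $k\ge0$, each obtained by prepending a letter to the previous one. The word $w^k(x)$ carries a point of $J$ to $x$ without leaving $J$.

Write $I_w=f_w([0,1])$, and let $N(w)$ be the number of ones in $w$. Every tracking word of $x$ satisfies

$$
[x-\eta\lambda_w,\ x+\eta\lambda_w]\subset I_w\subset(x-\lambda_w,\ x+\lambda_w).\tag{4}
$$

A run of $m$ zeros in a tracking word requires $\lambda_-^m\ge\eta$. Hence

$$
N(w^k(x))\to\infty\quad\text{as }k\to\infty,\text{ uniformly in }x\in J.\tag{5}
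$$

We compare tracking words with the word $g_n=0^{n-1}1$, which contains a single success. Its interval $I_{g_n}=[\alpha_+,\ \alpha_++\lambda_{g_n}]$ lies in $J$ for large $n$.

**Lemma 2.** *A constant schedule with $\alpha_++\alpha_-<1$ and $\alpha_+\neq\alpha_-$ produces a prefix reversal.*

*Proof.* By exchanging the two letters and replacing $Q$ with $1-Q$, we may assume $\alpha_+>\alpha_-$. Let $x_n$ be the midpoint of $Q(0g_n)$ and $Q(1g_n)$. For large $n$, let $w=w^n(x_n)$. By Eq. 5,

$$
\lambda_w/\lambda_{g_n}=(\lambda_+/\lambda_-)^{N(w)-1}\to0 .
$$

The values $Q(0g_n)$ and $Q(1g_n)$ lie at a fixed positive multiple of $\lambda_{g_n}$ from $x_n$. By Eq. 4, the values $Q(0w)$ and $Q(1w)$ lie within $\lambda_w$ of $x_n$. For large $n$, therefore,

$$
Q(0g_n)<Q(0w)<Q(1w)<Q(1g_n).\qquad ∎
$$

**Lemma 3.** *If two constant schedules are compatible and one has $\alpha_++\alpha_-<1$, then their rates are equal.*

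*Proof.* **Step 1: comparing intervals.** For words of any lengths and $e,e'\in\{0,1\}$,

$$
f_w(e)<f_{w'}(e')\ \Longrightarrow\ \tilde f_w(e)\le\tilde f_{w'}(e').\tag{6}
$$

To see this, prepend runs of $e$ and $e'$ so that the words have a common length. Apply compatibility and let that length tend to infinity.

It follows that $\tilde\lambda_w\le\tilde\lambda_{w'}$ whenever $I_w$ lies in the interior of $I_{w'}$. Also, if $I_w$ and $I_{w'}$ are disjoint, then $\tilde I_w$ and $\tilde I_{w'}$ have disjoint interiors.

**Step 2: the slopes are related by a power.** Define $\gamma,\theta>0$ by $\tilde\lambda_-=\lambda_-^\gamma$ and $\tilde\lambda_+=\theta\lambda_+^\gamma$. Then $\tilde\lambda_w=\theta^{N(w)}\lambda_w^\gamma$ for every word.

For large $n$, let $\rho=\lambda_{g_n}/2$ and let $w^k$ be the tracking words of the midpoint of $I_{g_n}$. Take the largest $k$ with $\eta\lambda_{w^k}>\rho$ and the smallest $k'$ with $\lambda_{w^{k'}}<\rho$. Eq. 4 and Step 1 give

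$$
\tilde\lambda_{w^{k'}}\le\tilde\lambda_{g_n}\le\tilde\lambda_{w^k}.
$$

Each added letter multiplies the slope by $\lambda_+$ or $\lambda_-$. So, uniformly in $n$, the ratio $\lambda_{w^k}/\lambda_{g_n}$ stays between two positive constants and $k'-k$ is bounded. By the display, $\tilde\lambda_{w^k}/\tilde\lambda_{g_n}$ also stays between two positive constants. The same is then true of $\theta^{N(w^k)-1}$. Since $k\to\infty$ with $n$, Eq. 5 forces $\theta=1$.

**Step 3: the power is at least one.** Cut $J$ into $M$ equal intervals. For each, take the first tracking word of its midpoint whose slope is less than half the interval's length. This gives $M$ disjoint intervals $I_w$ with $\lambda_w\ge C/M$, where $C>0$ does not depend on $M$. By Step 1, $M(C/M)^\gamma\le1$. Letting $M\to\infty$ gives $\gamma\ge1$.

**Step 4: symmetry.** The interval $(f_1(0),f_0(1))=(\alpha_+,\lambda_-)$ meets $J$, so it contains some $I_w$. Eq. 6 gives

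$$
\tilde\alpha_+\le\tilde f_w(0)<\tilde f_w(1)\le\tilde\lambda_- .
$$

Thus the second schedule is also below the threshold. Exchanging the schedules in Steps 2 and 3 gives $1/\gamma\ge1$. Hence $\gamma=\theta=1$. ∎

*Proof of Theorem 2.* Part (c) follows from Lemma 3. Below the threshold, Lemmas 1(a) and 2 give distinguishability from $\mathcal U$ in both (a) and (b).

Under confirmation bias, the chosen and unchosen rates differ. If either pair is below the threshold, Lemma 3 shows that the two schedules are incompatible. Lemma 1(b) then gives distinguishability from $\mathcal B$.

Conversely, suppose every pair of rates in use has $\alpha_++\alpha_-\ge1$. Then $f_0(q)<f_1(q')$ for all $q,q'\in(0,1)$. In every context, two words are therefore ranked by the last position at which they differ. The symmetric rule with rate $1/2$ ranks words in the same way, so $\pi(\cdot\mid h)$ is an increasing function of its value. The resulting agent belongs to $\mathcal U$. Its value is a driftless forecast, so it also belongs to $\mathcal B$. ∎

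### 2.2 Identification under time-varying learning rates

We now let both the bias and the temporal profile vary from trial to trial. Put $a_t=\max(\alpha_{+,t},\alpha_{-,t})$. Call a schedule *decaying* if, for some $\kappa\ge1$,

$$
a_t\to0,\qquad \sum_t a_t=\infty,\qquad \min(\alpha_{+,t},\alpha_{-,t})\ge a_t/\kappa .
$$

The rates need not be monotone or smooth. We measure the bias on trial $t$ by

$$
b_t=\log\frac{1-\alpha_{-,t}}{1-\alpha_{+,t}}=(\alpha_{+,t}-\alpha_{-,t})\,\big(1+O(a_t)\big).
$$

Its sign may change arbitrarily often.

**Theorem 3.** *Consider Q-learners whose schedules are all decaying.*

*(a) If two of them have the same choice probabilities at all horizons, then for each role*

$$
\sum_t|b_t-\tilde b_t|<\infty,\qquad \sup_n\Big|\sum_{t\le n}\log\frac{\tilde\lambda_{\pm,t}}{\lambda_{\pm,t}}\Big|<\infty.\tag{7}
$$

*More generally, Eq. 7 holds for any two compatible decaying schedules.*

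*(b) If $\sum_t|b^v_t|=\infty$ for some role $v$, the learner is distinguishable from $\mathcal U$.*

*(c) With counterfactual information, if $\sum_t|b^c_t-b^u_t|=\infty$, the learner is distinguishable from $\mathcal B$.*

For example, suppose $\alpha_{\pm,t}=C_\pm(t+t_0)^{-\nu}$ with $0<\nu\le1$. Comparing the growth of the sums in Eq. 7 shows that $C_+$, $C_-$ and $\nu$ are all determined. Any difference between $C_+$ and $C_-$ separates the learner from $\mathcal U$, even at the Bayesian speed $\nu=1$.

The proof uses random tracking words. They reach a prescribed value exactly, and we also control approximately the probability of a success on each trial. In this subsection, set

$$
\eta=\frac1{8\kappa},\qquad\delta=\frac{\eta}{16},\qquad J=[\eta,1-\eta].
$$

Given numbers $p_t\in[1/4,3/4]$ for $s<t\le n$, define a reference path by

$$
q_s=\tfrac12,\qquad q_t=(1-m_t)\,q_{t-1}+p_t\alpha_{+,t},\qquad m_t=p_t\alpha_{+,t}+(1-p_t)\alpha_{-,t}.
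$$

This is the mean Q-value under independent outcomes with success probabilities $p_t$. Note that $a_t/\kappa\le m_t\le a_t$.

**Lemma 4.** *Fix a decaying schedule and any sufficiently large $s$. For every $n>s$, every such sequence $(p_t)$ and every $x$ with $|x-q_n|\le\delta$, there is a random word $W$ on trials $s+1,\dots,n$ such that*

$$
x\in f_W(J)\ \text{ almost surely},\qquad |\mathbb E W_t-p_t|\le\tfrac18\ \text{ for all }s<t\le n .
$$

*Proof.* Each $q_t$ is a convex combination of $q_{t-1}$ and $p_t\alpha_{+,t}/m_t$. The latter lies in $[2\eta,1-2\eta]$, so every $q_t$ does too.

We draw $W$ backwards, starting from $x_n=x$. Given $x_t$, put $e_t=x_t-q_t$, and let $\hat p_t$ be $p_t+2e_t/\eta$ clipped to $[0,1]$. Draw $W_t=1$ with probability $\hat p_t$, and set $x_{t-1}=f_{W_t,t}^{-1}(x_t)$.

Suppose $|e_t|\le\eta$, so that $x_t\in J$, and suppose $a_t\le1/2$. The inverse of an update with rate $\alpha$ and outcome $r$ is $x\mapsto x+\frac{\alpha}{1-\alpha}(x-r)$. Hence $|e_{t-1}-e_t|\le3a_t$, and

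$$
\mathbb E[e_{t-1}-e_t\mid x_t]=m_te_t-(\hat p_t-p_t)\big(\alpha_{+,t}(1-x_t)+\alpha_{-,t}x_t\big)+O(a_t^2),
$$

with an absolute implied constant. The factor multiplying $\hat p_t-p_t$ is at least $a_t/\kappa$. The difference $\hat p_t-p_t$ has the sign of $e_t$, and

$$
|\hat p_t-p_t|\ge\min(2|e_t|/\eta,\ 1/4)\ge2\kappa|e_t| .
$$

For an absolute constant $C$, it follows that

$$
e_t\,\mathbb E[e_{t-1}-e_t\mid x_t]\le-a_te_t^2+Ca_t^2,\qquad
\mathbb E[e_{t-1}^2\mid x_t]\le(1-2a_t)e_t^2+Ca_t^2 .\tag{8}
$$

Take $s$ so large that $3a_t\le\eta/2$ and $Ca_t\le\delta^2$ for all $t>s$.

If $|e_t|<\eta/2$, then $|e_{t-1}|\le\eta$ by the bound on the step. If $\eta/2\le|e_t|\le\eta$, then $\hat p_t\in\{0,1\}$ and the step is deterministic. By the first inequality of Eq. 8 it points towards zero, so again $|e_{t-1}|\le\eta$. By induction, every $x_t$ lies in $J$. In particular $x=f_W(x_s)\in f_W(J)$.

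Since $e_n^2\le\delta^2$, the second inequality of Eq. 8 gives $\mathbb E e_t^2\le\delta^2$ for all $t$ by backward induction. Therefore $|\mathbb EW_t-p_t|\le(2/\eta)\,\mathbb E|e_t|\le1/8$. ∎

*Proof of Theorem 3.* Use a common $\kappa$ for the schedules involved. Since their rates are not summable, we can fix $s$ so large that each satisfies Lemma 4 and

$$
Q(0^s)<\eta/2,\qquad Q(1^s)>1-\eta/2.\tag{9}
$$

Unless indicated otherwise, sums over trials run over $s<t\le n$.

(a) Take two compatible schedules. Put $d_t=b_t-\tilde b_t$ and $\xi_t=\log(\tilde\lambda_{-,t}/\lambda_{-,t})$. For a word $w$ on trials $s+1,\dots,n$, define

$$
\Lambda(w)=\log\frac{\tilde\lambda_w}{\lambda_w}=\sum_t(\xi_t+d_tw_t),\qquad K_w=[Q(0^sw),\ Q(1^sw)] .
$$

The interval $K_w$ contains $f_w(J)$ and has length at most $\lambda_w$. Its counterpart $\tilde K_w\subset[0,1]$ has length at least $\tilde\lambda_w/2$. By compatibility, disjoint intervals $K_w$ have counterparts with disjoint interiors.

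Fix $\ell>0$ and consider the intervals $K_w$ with $\Lambda(w)>\ell$. By the Vitali covering lemma, any finite family of intervals has a disjoint subfamily whose total length is at least one third of the measure of the union. Summing over that subfamily, the union has measure at most

$$
3\sum_w\lambda_w\le3e^{-\ell}\sum_w\tilde\lambda_w\le6e^{-\ell}.
$$

Draw $x$ uniformly from $[q_n-\delta,q_n+\delta]$, and then draw $W$ from Lemma 4. Since $x\in K_W$, we have $\Pr(\Lambda(W)>\ell)\le3e^{-\ell}/\delta$. Integrating over $\ell>0$ gives $\mathbb E\Lambda(W)\le3/\delta$.

Replacing $\mathbb EW_t$ by $p_t$ changes this mean by at most $\frac18\sum_t|d_t|$. Exchanging the two schedules reverses the signs of $\xi_t$ and $d_t$. Hence, for every sequence $p_t\in[1/4,3/4]$,

$$
\Big|\sum_t(\xi_t+d_tp_t)\Big|\le\frac3\delta+\frac18\sum_t|d_t| .\tag{10}
$$

Apply this to the two sequences $p_t=\frac12\pm\frac14\operatorname{sgn}d_t$ and subtract. We obtain

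$$
\frac12\sum_t|d_t|\le\frac6\delta+\frac14\sum_t|d_t| .
$$

So $\sum_t|d_t|\le24/\delta$ for every $n$. Eq. 10 then bounds the partial sums of $\xi_t$, and hence those of $\xi_t+d_t=\log(\tilde\lambda_{+,t}/\lambda_{+,t})$. This proves Eq. 7.

(b) For large $n$, let $n'$ be the largest index with $\sum_{n'<t\le n}a_t\ge\kappa\log(1/\delta)$. Then $n'\to\infty$ with $n$. Also $\sum_{n'<t\le n}|b_t|$ stays bounded, because $|b_t|\le2a_t$.

Define $p^\pm_t=\frac12\pm\frac14\operatorname{sgn}b_t$ for $t\le n'$, and $p_t^\pm=\frac12$ afterwards. The two reference paths end close together:

$$
|q_n^+-q_n^-|\le\prod_{n'<t\le n}(1-a_t/\kappa)\le\delta .
$$

Lemma 4 therefore gives random words $W^+$ and $W^-$ that reach the same point $x=q_n^+$. Their slopes satisfy

$$
\mathbb E\log\frac{\lambda_{W^-}}{\lambda_{W^+}}=\sum_t b_t\,(\mathbb EW_t^+-\mathbb EW_t^-)\ge\frac12\sum_{s<t\le n'}|b_t|-\frac14\sum_{s<t\le n}|b_t|\ \longrightarrow\ \infty .
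$$

For large $n$, there are thus words $w,w'$ with $x\in f_w(J)\cap f_{w'}(J)$ and $\lambda_w<\eta\lambda_{w'}/2$. By Eq. 9,

$$
Q(0^sw')<x-\lambda_w\le Q(0^sw)<Q(1^sw)\le x+\lambda_w<Q(1^sw').
$$

This is a prefix reversal, and Lemma 1(a) applies.

(c) By (a), the chosen and unchosen schedules are incompatible. Lemma 1(b) applies. ∎

## 3 Consequences for studies of human behavior

### 3.1 Model comparison without fitting

Reversals can occur in short blocks. Take $\alpha^c_+=\alpha^u_-=0.3$, $\alpha^c_-=\alpha^u_+=0.1$ and $Q_0=1/2$. After eight trials, arm 1 has the following values.

| Outcomes of arm 1 | 000 11000 | 000 00001 | 111 11000 | 111 00001 |
|---|---|---|---|---|
| Always chosen | 0.502 | 0.467 | 0.668 | 0.681 |
| Always unchosen | 0.113 | 0.137 | 0.242 | 0.237 |

Each row is a prefix reversal, and the first two columns form a choice reversal. No agent in $\mathcal U$ or $\mathcal B$ reproduces this learner's probabilities for the ninth choice.

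A reversal also gives a finite-sample test. Fix its four histories and the directions of its two gaps in advance. Observe the next choice after each history in $L$ independent blocks from the same agent. Reject the corresponding class if both empirical gaps exceed $z=\sqrt{\log(1/\varepsilon)/L}$.

By Hoeffding's inequality, the error of an empirical gap exceeds $z$ in a given direction with probability at most $e^{-Lz^2}=\varepsilon$. For any member of the class, Lemma 1 makes at least one true gap nonpositive. The test therefore has level at most $\varepsilon$ over the whole class. If both true gaps are at least $\mu>0$, its power is at least $1-2\varepsilon$ once $L>4\log(1/\varepsilon)/\mu^2$.

### 3.2 Potential experiments

The gaps in the table are small, so that test needs many repetitions. An additional symmetry assumption allows a larger effect and permits pooling across subjects.

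Show the *same* outcome on both arms on every trial. Suppose each subject computes both values from outcomes by the same deterministic rule, and outcomes affect choice only through the difference of those values. That difference is then always zero, so the law of the choices does not depend on the outcome sequence. Randomly assigning subjects to different sequences gives an exact permutation test. This holds whatever their individual priors, temporal profiles and perseveration.

Now take the confirmation model with $\alpha^c_+=\alpha^u_-=\alpha_C$ and $\alpha^c_-=\alpha^u_+=\alpha_D$, and consider a long run of identical choices. Under constant outcomes, $Q^c-Q^u\to0$. Under alternating outcomes, the two values after a success converge to $\alpha_C/S$ and $\alpha_D/S$, where $S=1-(1-\alpha_C)(1-\alpha_D)$. After either outcome, therefore,

$$
Q^c-Q^u\to\frac{\alpha_C-\alpha_D}{S}.
$$

For the rates above, this limit is $0.54$. With a fixed softmax rule, confirmation bias thus predicts stronger persistence late in a run when the shared outcomes alternate than when they are constant.

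## 4 Discussion

Decreasing learning rates can mislead a particular fit, as Godara (2025) showed. Under the conditions of Theorems 2 and 3, they cannot reproduce a biased learner, even when combined with arbitrary perseveration and an arbitrary monotone choice rule. The two reported biases nevertheless have different standing as evidence against Bayesian inference. Positivity bias without counterfactual information has an exact Bayesian description with symmetric updates. Confirmation bias with counterfactual information, below the threshold, has no description in $\mathcal B$.

The closest earlier diagnostic is due to Katahira (2018), who showed that asymmetric updating creates interactions between past outcomes in a logistic regression. An interaction can be an artifact of the response scale (Loftus, 1978). Theorem 2 determines when this one survives every monotone rescaling, and Lemma 1 is an instance of the independence condition of conjoint measurement (Krantz et al., 1971). Biechy et al. (2026) study identification of bias in Thompson sampling with distorted rewards. Their impossibility result concerns an observer who does not see the rewards, and their positive result compares two specified agents. Here the rewards are observed, and the rival's prior, profile and choice rule are unknown.

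Some ingredients have precedents. A shift in log-odds already appears in the steady-state mean of asymmetric learning (Cazé and van der Meer, 2013) and in disappointment aversion (Gul, 1991). Theorem 1 gives an identity valid on every trial. Tracking words use the familiar freedom of digit choice in non-integer bases. Barnsley et al. (2011) show that an overlapping system becomes conjugate to one with equal slopes once a threshold selects a single coding for each point. Lemma 3 shows that the ranking of all codings determines both slopes.

The results concern agents whose values contain no hidden learning noise. Apart from the design in Section 3.2, they apply to individual agents and not to pooled populations. We have not determined the shortest horizon that reveals a bias, or when a summable bias is detectable. Whether people show these reversals is an open empirical question.
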